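\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bV}{\mathbb V}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\mM}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Eo}{\mathcal E^{(1)}}
\newcommand{\Et}{\mathcal E^{(2)}}
\newcommand{\tS}{\widetilde S}
\newcommand{\tP}{\widetilde P}
\newcommand{\ub}{\bar u}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ple}{\preccurlyeq}

\title{Inexact projected gradient methods with variable metrics:\\
a short proof of the strong Lyapunov property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexact projected preconditioned gradient descent (IPPGD) solves linearly
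constrained problems with an approximate Schur complement and a metric that
changes at every step. The main theorem of Guo and Zou on this method is a
strong Lyapunov property, from which linear convergence follows. We give a short
and self-contained proof of it, at both the continuous and the discrete level.
The tangential part of an IPPGD step is exact, so all the inexactness can be
read from one identity for the constraint residual. The proof also removes a
factor $36\kappa^2$ from the step size restriction and a factor $\kappa$ from
the decay rate, where $\kappa$ is the condition number. The printed statement
needs two repairs, to an exponent and to the weight in the Lyapunov function.
Examples in $\mathbb R^2$ show that it is false if either repair is omitted.
\end{abstract}

\section{Introduction}
Let $\bV$ and $\bQ$ be nonzero Hilbert spaces, let $f:\bV\to\mathbb R$ be smooth
and strongly convex, and let $B:\bV\to\bQ$ be bounded, linear and onto. The
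problem considered here is
\begin{equation}\label{problem}
\min_{u\in\bV} f(u)\qquad\text{subject to}\quad Bu=0,
\end{equation}
and its solution is denoted by $u^\star$. An operator is called SPD if it is
bounded, self-adjoint, positive and boundedly invertible. For such an $M$ we
write $\langle u,v\rangle_M=\langle u,Mv\rangle$ and
$\|u\|_M^2=\langle u,u\rangle_M$. The Loewner order is denoted by $\ple$.

The projected gradient method goes back to Goldstein \cite{Goldstein} and to
Levitin and Polyak \cite{LevitinPolyak}. With a preconditioner $M^{-1}$, each
projection onto $\ker(B)$ inverts the Schur complement $S=BM^{-1}B^T$, which is
costly for discretized PDEs. Guo and Zou \cite{GuoZou} replace $S$ by an SPD
approximation $\tS$, as is done in inexact Uzawa methods \cite{BPV}. The metric
set $\mM=\{M,\tS\}$ defines an inexact projection $\tP_{\mM}$, and their IPPGD
method is
\begin{equation}\label{method}
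u_{k+1}=(1-\tau_k)u_k+\tau_k\tP_{\mM_k}\big(u_k-\alpha M_k^{-1}\nabla f(u_k)\big),
\qquad \alpha,\tau_k>0 .
\end{equation}

Other notions of inexact projection are analyzed in \cite{BMR,FLP,PN}, and a
Lyapunov analysis of primal-dual methods with variable preconditioners is given
in \cite{ChenGuoWei}. For \eqref{method}, the only convergence proof we know is
that of \cite{GuoZou}. The difficulty is that the iterates are infeasible and
that the fixed point moves whenever the metric set does. The main result there,
\cite[Theorem 6.3]{GuoZou}, says that a certain Lyapunov function $\E$
nevertheless satisfies $\E(u_{k+1})\le(1-\tau_k\omega_k)\E(u_k)$. Its
continuous counterpart is \cite[Theorem 5.5]{GuoZou}. These are reached through
twelve lemmas, many of which compare exact and inexact projections in different
metrics on $\bV$.

Our contribution is a proof of both theorems from four short lemmas. It never
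compares projections in different metrics, and it needs no convexity theory for
the inexactly projected gradient. Instead, we split the step into a part in
$\ker(B)$, which is exact, and a normal part, which is determined by one vector
in $\bQ$. No result of \cite{GuoZou} is assumed. Several of its hypotheses turn
out to be unnecessary, and the step sizes and rates improve; see
Remark~\ref{rem:compare}.

The theorems of \cite{GuoZou} are not true exactly as printed, and our statements
contain two repairs. Appendix~\ref{app} shows that each is needed.
\begin{itemize}
\item[(R1)] The constant $C^\star$ in the hypotheses is printed with the factor
$\mu_\star^{1/2}$, where $\mu_\star$ is a convexity constant. It must be
$\mu_\star^{-1/2}$.
\item[(R2)] The weight $\lambda$ in $\E$ must be capped when the metrics vary
widely; see \eqref{eta}. This adds no hypothesis. For moderate variation the cap
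is inactive, and $\E$ is exactly the function of \cite{GuoZou}.
\end{itemize}

The flow, the assumptions, the form of $\E$ and the contraction argument for the
equilibrium are due to Guo and Zou. The splitting into tangential and normal
steps is classical \cite{Tanabe,Yamashita}. It underlies null space flows
\cite{FAD} and landing methods \cite{AblinPeyre}; see \cite{GoyensFeppon} for its
history. We combine it with the Polyak--{\L}ojasiewicz inequality
\cite{Polyak,KNS}, which appears on $\ker(B)$ in \cite[Lemma 4.3]{GuoZou} and is
used for a landing method in \cite{SCGS}.

Sections~\ref{sec:flow} and~\ref{sec:prelim} fix the setting.
Section~\ref{sec:est} treats the inexactness and the equilibrium.
Sections~\ref{sec:cont} and~\ref{sec:disc} prove convergence at the continuous
and the discrete level. The main result is Theorem~\ref{thm:disc}, and a reader
interested only in it may skip Theorem~\ref{thm:cont}.

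\section{The flow and the inexact projection}\label{sec:flow}
The exact and inexact projections are
\[
P_M=I-M^{-1}B^TS^{-1}B,\qquad \tP_{\mM}=I-M^{-1}B^T\tS^{-1}B .
\]
Since $P_M$ is the $M$-orthogonal projection onto $\ker(B)$, we have
\begin{equation}\label{normal}
\|(I-P_M)v\|_M=\|Bv\|_{S^{-1}}\le\|v\|_M,\qquad v\in\bV .
\end{equation}
Direct multiplication gives
\begin{equation}\label{ident}
P_MM^{-1}B^T=0,\qquad P_M\tP_{\mM}=P_M,\qquad B\tP_{\mM}=RB,
\quad\text{where } R:=I-S\tS^{-1}.
\end{equation}
The search direction at $u$ is
\begin{equation}\label{dir}
d=d(u;\mM):=\tP_{\mM}\big(u-\alpha M^{-1}\nabla f(u)\big)-u .
\end{equation}
Thus \eqref{method} reads $u_{k+1}=u_k+\tau_kd(u_k;\mM_k)$. It is the forward
Euler scheme for the flow
\begin{equation}\label{flow}
u'(t)=d(u(t);\mM(t))
\end{equation}
of \cite{GuoZou}, which for a fixed exact projection is Antipin's flow
\cite{Antipin}. Solutions are understood to be locally absolutely continuous.

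\section{Preliminaries for the analysis}\label{sec:prelim}
All our estimates concern a single time $t$ or a single step $k$. We therefore
write $u$ for the current point and $\mM=\{M,\tS\}$ for the current metric set.
A star marks the quantities attached to a fixed reference set
$\mM_\star=\{M_\star,\tS_\star\}$.

\subsection{Convexity and smoothness}
Let $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. For each metric $M$,
including $M_\star$, we are given constants $0<\mu\le L$ with
\begin{equation}\label{convex}
\frac\mu2\|u-v\|_M^2\le D_f(u,v)\le\frac L2\|u-v\|_M^2,\qquad u,v\in\bV,
\end{equation}
and we put $\kappa=L/\mu$. For $g=\nabla f(u)-\nabla f(v)$ there hold the standard
bounds \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{coco}
\|g\|_{M^{-1}}^2\le 2L\,D_f(u,v),\qquad \|g\|_{M^{-1}}^2\le L\langle g,u-v\rangle .
\end{equation}
Indeed, $0\le D_f(u-L^{-1}M^{-1}g,v)\le D_f(u,v)-\|g\|^2_{M^{-1}}/(2L)$ gives the
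first. Exchanging $u,v$ and adding gives the second.

\subsection{Assumptions on the metrics}
\begin{asump}\label{asump}
The reference set satisfies $\alpha L_\star\le1$ and
$(1-\delta^\star)\tS_\star\ple S_\star\ple\tS_\star$ with $\delta^\star\le1/4$.
There are constants $\theta_m,\delta_{\max},K_S,K_\theta\ge0$ and, at each time or
step, numbers $\Theta\in[0,\theta_m]$ and $\delta\in[0,\delta_{\max}]$ such that
\begin{itemize}
\item[\rm(H1)] $(1+\Theta)^{-1}M_\star\ple M\ple(1+\Theta)M_\star$;
\item[\rm(H2)] $(1-\delta)\tS\ple S\ple\tS$;
\item[\rm(H3)] $\pm\big[(\tS^{-1}-S^{-1})-(\tS_\star^{-1}-S_\star^{-1})\big]
\ple K_S\Theta\delta_{\max}S_\star^{-1}$;
\item[\rm(H4)] $\Theta\le K_\theta\sqrt{D_f(u,\ub)}$, where $\ub$ is the solution of
$d(\ub;\mM_\star)=0$.
\end{itemize}
\end{asump}
The equilibrium $\ub$, called $u^\star_\phi$ in \cite{GuoZou}, is constructed in
Lemma~\ref{lem:equil}. Assumption~\ref{asump} is in force throughout
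Sections~\ref{sec:prelim}--\ref{sec:disc}. It is implied by the hypotheses of
\cite[Theorem 5.5]{GuoZou} and by those of \cite[Theorem 6.3]{GuoZou}, our
$\Theta$ being their $\Theta_m$. Their additional comparison of $\tS$ with
$\tS_\star$ will not be used. We set
\begin{equation}\label{constants}
\begin{gathered}
m=1+\theta_m,\qquad G=\|\nabla f(u^\star)\|_{M_\star^{-1}},\qquad
C^\star=\mu_\star^{-1/2}G,\\
p=(9\kappa_\star+4)\delta^\star+(1+2K_S)\delta_{\max},\qquad \rho=\mu_\star/L .
\end{gathered}
\end{equation}

Replacing $B$ by $S_\star^{-1/2}B$ and every $\tS$ by
$S_\star^{-1/2}\tS S_\star^{-1/2}$ changes neither the projections nor the
assumptions. Hence \emph{we assume from now on that $S_\star=I$}. We write
$|\cdot|$ for the norm of $\bQ$ and $\|\cdot\|$ for the operator norm on $\bQ$.
Then $\|B^Tq\|_{M_\star^{-1}}=|q|$ for $q\in\bQ$.

Using \eqref{convex} for both metrics gives $\mu M\ple L_\star M_\star\ple
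\alpha^{-1}M_\star$ and $\mu_\star M_\star\ple LM$. Together with (H1), these imply
\begin{equation}\label{specS}
\max\{(1+\Theta)^{-1},\alpha\mu\}\,I\ple S\ple\min\{1+\Theta,\rho^{-1}\}\,I .
\end{equation}
Comparing the two ends, we obtain
\begin{equation}\label{scalars}
\alpha\mu\le m,\qquad \rho\le1+\Theta\le m,\qquad \rho\le(\alpha\mu)^{-1}.
\end{equation}

\subsection{The Lyapunov function and outline of proof}
Let $\lambda>0$, and let $\bar\kappa$ be the supremum of $\kappa$ along the
trajectory. It is finite under the hypotheses of either theorem. Define
\begin{equation}\label{eta}
\E=\eta\alpha\Eo+\Et,\qquad \eta=\min\Big\{\lambda,\frac1{16m\bar\kappa}\Big\},
\end{equation}
where
\[
\Eo(u)=D_f(u,\ub),\qquad
\Et(u)=\tfrac12\|(I-\tP_{\mM_\star})(u-\ub)\|_{M_\star}^2 .
\]
The function of \cite{GuoZou} has $\lambda$ in place of $\eta$. We shall use the
notation
\[
g=\nabla f(u)-\nabla f(\ub)=\nabla\Eo(u),\quad
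y=B(u-\ub),\quad w=B(u+d-\ub),\quad h=Bd=w-y .
\]
Thus $y$ and $w$ are the constraint residuals, relative to $\ub$, before and after
a full step. Since $S_\star=I$ and $\frac34I\ple\tS_\star^{-1}\ple I$, we have
\begin{equation}\label{Y}
\Et(u)=\tfrac12Y^2,\qquad\text{where}\quad Y:=|\tS_\star^{-1}y|
\quad\text{and}\quad \tfrac34|y|\le Y\le|y| .
\end{equation}

The proof has two ingredients. Lemma~\ref{lem:E1} shows that $\Eo$ decreases as
in exact gradient descent, up to terms in $y$ and $h$. Lemma~\ref{lem:E2} shows
that $w$ is small compared with $|y|$ and
\begin{equation}\label{x}
x:=\alpha\sqrt{\eta\mu\,\Eo(u)} .
\end{equation}
Each theorem then reduces to a quadratic inequality in $x$ and $Y$.

\section{Inexactness estimates and equilibrium}\label{sec:est}
By \eqref{ident}, the inexactness acts only through the operator $R$ on $\bQ$.

\begin{lemma}\label{lem:R}
There hold $\|R_\star\|\le\delta^\star$ and
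\begin{subequations}
\begin{gather}
\|R\|\le m\delta,\qquad \|RS^{1/2}\|\le\sqrt m\,\delta,\qquad
\|RS\|\le\delta\|S\|,\label{R1}\\
\|R(S-I)\|\le\delta\Theta,\qquad
\|R-R_\star\|\le(1+K_S)\delta_{\max}\Theta .\label{R2}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
Let $F=S^{-1}-\tS^{-1}$, so that $R=SF$ and $0\ple R_\star=F_\star\ple\delta^\star I$.
By (H2), $F=S^{-1/2}NS^{-1/2}$ with $\|N\|\le\delta$. Put $T=S^{1/2}-S^{-1/2}$.
By \eqref{specS},
\[
\|S^{\pm1/2}\|\le\sqrt{1+\Theta}\le\sqrt m,\qquad \|T\|\le\Theta/\sqrt{1+\Theta}.
\]
All the claims now follow from (H3) and the identities
\[
R=S^{1/2}NS^{-1/2},\qquad R(S-I)=S^{1/2}NT,\qquad
R-R_\star=TNS^{-1/2}+(F-F_\star).\qedhere
\]
\end{proof}

Next we describe the equilibrium through its Lagrange multiplier.

\begin{lemma}\label{lem:equil}
The equation $d(\ub;\mM_\star)=0$ has a unique solution, and $\nabla f(\ub)=B^Tq$
for some $q\in\bQ$. With $b=B\ub$ and $z=b-\alpha q$, there hold
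\begin{equation}\label{equil}
b=R_\star z,\qquad |q|\le\tfrac32G,\qquad |z|\le2\alpha G,\qquad
|b|\le2\alpha\delta^\star G .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{normal}, the self-adjoint operator
$M_\star\tP_{\mM_\star}=M_\star-B^T\tS_\star^{-1}B$ lies between $0$ and $M_\star$.
Hence $\tP_{\mM_\star}$ is nonexpansive in the $M_\star$-norm. For $e=v_1-v_2$ and
$e_f=\nabla f(v_1)-\nabla f(v_2)$, \eqref{coco} and $\alpha L_\star\le1$ give
\[
\|e-\alpha M_\star^{-1}e_f\|_{M_\star}^2
\le\|e\|_{M_\star}^2-\alpha\langle e_f,e\rangle
\le(1-\alpha\mu_\star)\|e\|_{M_\star}^2 .
\]
So $v\mapsto v+d(v;\mM_\star)$ is a contraction, and $\ub$ is its fixed point.

Write $\ub=\tP_{\mM_\star}\xi$ with $\xi=\ub-\alpha M_\star^{-1}\nabla f(\ub)$. This
equation says that $\alpha\nabla f(\ub)=-B^T\tS_\star^{-1}B\xi$, which provides $q$.
Then $B\xi=z$, and \eqref{ident} gives $b=R_\star z$. Hence
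$|b|\le\frac14(|b|+\alpha|q|)$, that is, $|b|\le\alpha|q|/3$.

By optimality, $\nabla f(u^\star)=B^Tq^\star$ for some $q^\star$, and $|q^\star|=G$.
From \eqref{coco} and $Bu^\star=0$ we get
$|q-q^\star|^2\le L_\star\langle q-q^\star,b\rangle$. Thus
$|q-q^\star|\le L_\star|b|\le|q|/3$, and so $|q|\le\frac32G$. Finally,
$|z|\le\frac43\alpha|q|$ and $|b|\le\delta^\star|z|$.
\end{proof}

If $u_0\in\ker(B)$, then $B(u_0-\ub)=-b$. Therefore \eqref{Y} and \eqref{equil} yield
\begin{equation}\label{initial}
\Et(u_0)\le2(\alpha\delta^\star G)^2 .
\end{equation}

\section{Convergence at the continuous level}\label{sec:cont}
The next two lemmas serve both the flow and the iteration.

\begin{lemma}[Descent of $\Eo$]\label{lem:E1}
Let $a=\|P_MM^{-1}g\|_M$. For every $\tau>0$ there hold
\begin{subequations}
\begin{gather}
\frac{\Eo(u+\tau d)-\Eo(u)}{\tau}\le-\Big(1-\frac{\tau\alpha L}2\Big)\alpha a^2
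+\sqrt{2L\Eo(u)}\,\|h\|_{S^{-1}}+\frac{\tau L}2\|h\|_{S^{-1}}^2,\label{descent}\\
\alpha a^2\ge2\alpha\mu\,\Eo(u)-\mu|y|^2 .\label{PL}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
Since $\nabla f(u)=g+B^Tq$, \eqref{ident} and \eqref{normal} give
\[
P_Md=-\alpha P_MM^{-1}g,\qquad \|(I-P_M)d\|_M=\|h\|_{S^{-1}} .
\]
Hence $\|d\|_M^2=\alpha^2a^2+\|h\|_{S^{-1}}^2$ and
$\langle g,d\rangle\le-\alpha a^2+\|g\|_{M^{-1}}\|h\|_{S^{-1}}$. Insert these into
$\Eo(u+\tau d)\le\Eo(u)+\tau\langle g,d\rangle+\frac12\tau^2L\|d\|_M^2$ and use
\eqref{coco}. This proves \eqref{descent}.

For \eqref{PL}, take the comparison point $v=\ub+M_\star^{-1}B^Ty$. It satisfies
$\|v-\ub\|_{M_\star}=|y|$ and $v-u\in\ker(B)$. The latter implies
$\langle g,v-u\rangle\ge-a\|v-u\|_M$. Applying \eqref{convex} first for $M_\star$
and then for $M$, we find
\[
\frac{|y|^2}{2\alpha}\ge\Eo(v)\ge\Eo(u)-a\|v-u\|_M+\frac\mu2\|v-u\|_M^2
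\ge\Eo(u)-\frac{a^2}{2\mu}.\qedhere
\]
\end{proof}

\begin{lemma}[The new constraint residual]\label{lem:E2}
If $m\delta\le1$, then
\begin{equation}\label{wbound}
|w|\le m\delta|y|+\alpha\Big(\delta\sqrt{2mL}
+\tfrac72\,pK_\theta G\min\{1,2\rho^{-1/2}\}\Big)\sqrt{\Eo(u)} .
\end{equation}
\end{lemma}
\begin{proof}
Apply $B$ to \eqref{dir}, and use $B\tP_{\mM}=RB$, $Bu=y+b$ and
$\nabla f(u)=g+B^Tq$. This gives the key identity
\begin{equation}\label{key}
w=Ry-\alpha RBM^{-1}g+r,\qquad r:=R(b-\alpha Sq)-b .
\end{equation}
By \eqref{R1}, \eqref{normal} and \eqref{coco}, we have $|Ry|\le m\delta|y|$ and
\[
|RBM^{-1}g|\le\sqrt m\,\delta\|g\|_{M^{-1}}\le\delta\sqrt{2mL\Eo(u)} .
\]
Since $b=R_\star z$, we can write $r=(R-R_\star)z-\alpha R(S-I)q$. Then \eqref{R2}
and \eqref{equil} give
\[
|r|\le\big(\tfrac72+2K_S\big)\delta_{\max}\alpha G\Theta\le\tfrac72\,\alpha pG\Theta .
\]
If $\rho>4$, then $\|S\|\le1$ and $\Theta\ge\rho-1\ge\sqrt\rho$, by \eqref{specS}
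and \eqref{scalars}. In this case the definition of $r$ gives directly
\[
|r|\le2|b|+\alpha\delta|q|\le\big(4\delta^\star+\tfrac32\delta\big)\alpha G
\le2\alpha pG\Theta\rho^{-1/2}.
\]
In both cases $|r|\le\frac72\alpha pG\Theta\min\{1,2\rho^{-1/2}\}$, and (H4)
finishes the proof.
\end{proof}

\begin{theorem}[Strong Lyapunov property]\label{thm:cont}
Let $u(t)$ solve \eqref{flow} under Assumption~\ref{asump}. Suppose that at every time
\begin{equation}\label{hypc}
\lambda\le\frac1{16\kappa^2+8\alpha^2L^2},\qquad
\delta\le\frac{\sqrt\lambda}{4\sqrt2\,m\kappa},\qquad
pK_\theta C^\star\le\frac{\sqrt{6\lambda}}{8m\sqrt\kappa}.
\end{equation}
Then, at every time at which \eqref{flow} holds,
\[
\frac{\dd}{\dd t}\E\le-\omega\E,\qquad
\omega=\min\Big\{\frac{\alpha\mu}8,\frac32\Big\}.
\]
Consequently, $\E(u(t))\le e^{-\int_0^t\omega\dd s}\,\E(u(0))$.
\end{theorem}
\begin{proof}
By \eqref{hypc}, $\eta\ge\lambda/m$, and both $m\delta$ and $\eta\alpha\mu$ are at most
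$1/(16\sqrt2)<1/22$. Let $\nu=\min\{1,(\alpha\mu)^{-1}\}$. By \eqref{specS} and
\eqref{scalars}, both $\|S^{-1}\|$ and $\rho$ are at most
$\min\{m,(\alpha\mu)^{-1}\}\le m\nu^2$. As $\mu_\star/\kappa=\rho\mu$, \eqref{hypc} gives
\[
\delta\sqrt{2mL}\le\tfrac14\sqrt{\eta\mu},\qquad
pK_\theta G\le\frac{\sqrt{6\lambda\rho\mu}}{8m}\le\frac{\sqrt6}8\,\nu\sqrt{\eta\mu}.
\]
Since $7\sqrt6/16<1.08$, Lemma~\ref{lem:E2} yields
$|w|\le|y|/22+(\frac14+1.08\nu)x$.

By \eqref{Y} and $y'=w-y$, we have $\frac{\dd}{\dd t}\Et\le-Y^2+Y|w|$. Let
$\tau\to0$ in \eqref{descent}, and use \eqref{PL},
$\|h\|_{S^{-1}}\le\sqrt m\,\nu|h|$ and $\eta m\kappa\le1/16$. We obtain
\begin{align*}
\frac{\dd}{\dd t}\E
&\le-2x^2+\frac{|y|^2}{22}+\frac{\nu}{\sqrt8}\,x\,(|y|+|w|)-Y^2+Y|w|\\
&\le-\tfrac32x^2+\big(\tfrac14+1.6\nu\big)xY-0.85\,Y^2
\le-\tfrac18x^2-\tfrac12\gamma Y^2,
\end{align*}
where $\gamma=1.7-\frac4{11}(\frac14+1.6\nu)^2$. The second step inserts the bound on
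$|w|$ and $|y|\le\frac43Y$, and the third is Young's inequality. If
$\alpha\mu\le\frac72$, then $\nu\le1$ gives $\gamma\ge\frac7{16}\ge\alpha\mu/8$.
Otherwise $\nu\le\frac27$, which gives $\gamma\ge\frac32$. Thus $\gamma\ge\omega$, and
the claim follows from \eqref{Y} and \eqref{x}.
\end{proof}

\begin{remark}
With the repairs (R1) and (R2), Theorem~\ref{thm:cont} and \eqref{initial} contain
\cite[Theorems 5.5 and 5.6]{GuoZou}. The conditions \eqref{hypc} are among the
hypotheses made there, and the rate stated there is
$\min\{\alpha\mu/(8\kappa),3/2\}$.
\end{remark}

\section{Convergence at the discrete level}\label{sec:disc}
We come to the main theorem. Write $\E_k=\E(u_k)$, and let
$\mu_k,L_k,\kappa_k,\delta_k$ be the constants at step $k$.

\begin{theorem}[Discrete strong Lyapunov property]\label{thm:disc}
Let $u_k$ be generated by \eqref{method} under Assumption~\ref{asump}. Suppose that
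for all $k$
\begin{gather}
\lambda\le\frac1{64\kappa_k^2},\qquad
\delta_k\le\frac{\sqrt\lambda}{21m\kappa_k},\qquad
pK_\theta C^\star\le\frac{\sqrt\lambda}{9\sqrt{m\kappa_k}},\label{hypd}\\
\tau_k\alpha\le\frac1{L_k},\qquad \tau_k\le\frac{49}{48}.\label{hyptau}
\end{gather}
Then
\begin{equation}\label{main}
\frac{\E_{k+1}-\E_k}{\tau_k}\le-\omega_k\E_k,\qquad
\omega_k=\min\Big\{\frac{\alpha\mu_k}4,\frac19\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We drop the index $k$. By \eqref{hypd}, $m\delta\le1/168$ and
$\eta\ge\lambda\min\{m,4\}/m$. Using also $\mu_\star/\kappa=\rho\mu$ and $\rho\le m$,
we get
\[
\delta\sqrt{2mL}\le\frac{\sqrt2}{21}\sqrt{\eta\mu},\qquad
pK_\theta G\min\{1,2\rho^{-1/2}\}\le\frac19\sqrt{\frac{\lambda\mu\min\{\rho,4\}}m}
\le\frac19\sqrt{\eta\mu}.
\]
Since $\frac{\sqrt2}{21}+\frac7{18}<\frac12$, Lemma~\ref{lem:E2} gives
$|w|\le x/2+|y|/168$. The inequality $\frac34(s+t)^2\le s^2+3t^2$ then shows that
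\begin{equation}\label{wsq}
\tfrac34|w|^2\le\tfrac14x^2+\tfrac1{96}|y|^2 .
\end{equation}

For $\Eo$ we apply Lemma~\ref{lem:E1} with $\tau\alpha L\le1$ and
$\|h\|_{S^{-1}}^2\le m|h|^2$. As $\eta\alpha\mu\le\eta m\le\eta m\kappa\le1/16$, this gives
\[
\eta\alpha\,\frac{\Eo(u+\tau d)-\Eo(u)}\tau
\le-x^2+\frac{|y|^2}{32}+\frac{x|h|}{\sqrt8}+\frac{|h|^2}{32}
\le-\frac{x^2}2+\frac{|y|^2}{32}+\frac{3|h|^2}{32}.
\]
For $\Et$, note that the step replaces $y$ by $(1-\tau)y+\tau w$. Apply the identity
\[
|(1-\tau)v_1+\tau v_2|^2=(1-\tau)|v_1|^2+\tau|v_2|^2+\tau(\tau-1)|v_2-v_1|^2
\]
to $v_1=\tS_\star^{-1}y$ and $v_2=\tS_\star^{-1}w$. Since $\tau-1\le1/48$, we obtain
\[
\frac{\Et(u+\tau d)-\Et(u)}\tau\le-\frac{Y^2}2+\frac{|w|^2}2+\frac{|h|^2}{96}.
\]
Add the two estimates. Using in turn $|h|^2\le2|y|^2+2|w|^2$, \eqref{wsq} and
$|y|\le\frac43Y$, we conclude that
\[
\frac{\E(u+\tau d)-\E(u)}\tau
\le-\frac{x^2}2+\frac{23}{96}|y|^2+\frac{17}{24}|w|^2-\frac{Y^2}2
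\le-\frac{x^2}4+\frac{|y|^2}4-\frac{Y^2}2
\le-\frac{x^2}4-\frac{Y^2}{18}.
\]
The right-hand side equals $-\frac{\alpha\mu}4\,\eta\alpha\Eo(u)-\frac19\Et(u)$.
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
Under the hypotheses of Theorem~\ref{thm:disc},
\begin{equation}\label{linear}
\frac{\eta\alpha\mu_\star}2\|u_k-\ub\|_{M_\star}^2\le\E_k
\le\prod_{l=0}^{k-1}(1-\tau_l\omega_l)\,\big(\lambda\alpha\Eo(u_0)+\Et(u_0)\big).
\end{equation}
If $u_0\in\ker(B)$, then $\Et(u_0)\le2(\alpha\delta^\star G)^2$. If
$\tau_l\alpha\ge(36\kappa_l^3L_l)^{-1}$, then
\begin{equation}\label{oldrate}
\tau_l\omega_l\ge\tfrac1{16}\min\{\kappa_l^{-4}/9,\ \tau_l/2\}.
\end{equation}
If $\tau_l\alpha=L_l^{-1}$, then $\tau_l\omega_l=\min\{(4\kappa_l)^{-1},\tau_l/9\}$.
\end{theorem}
\begin{proof}
Since $\tau_l\omega_l<1$, we may iterate \eqref{main}. With \eqref{convex} and
$\eta\le\lambda$, this gives \eqref{linear}. The bound on $\Et(u_0)$ is
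\eqref{initial}, and the last two claims follow by substitution into $\omega_l$.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite[Theorem 6.3]{GuoZou} it is assumed that $\lambda\le(16K_{1,k})^{-1}$, where
\[
K_{1,k}=4\kappa_k^2+2\alpha^2L_k^2+\tfrac32L_k\tau_k\alpha .
\]
This implies the first condition in \eqref{hypd}. The other two are assumed there
as well, up to (R1), together with further bounds on $\delta_k$ and $\delta^\star$. The
step sizes there satisfy
\[
\tau_k\alpha\le\frac1{36\kappa_k^2L_k},\qquad
\tau_k\le\frac{49}{48(1+\frac32m\delta_k^2)},
\]
and the rate is $\min\{\alpha\mu_k/(4\kappa_k),1/32\}$. So, with the two repairs,
Theorem~\ref{thm:disc} has weaker hypotheses and a better rate. We have
$\eta=\lambda$ whenever $16\lambda m\bar\kappa\le1$, and in particular whenever
$m\le4\bar\kappa$. In every case $\lambda\alpha\Eo+\Et\le(\lambda/\eta)\E$. Hence the
uncapped function also obeys \eqref{linear}, up to the factor
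$\lambda/\eta\le\max\{1,m/4\}$.
\end{remark}

\begin{remark}
The rate \eqref{oldrate} is that of \cite[Theorem 6.4]{GuoZou}. It is computed there
from the largest admissible step, $\tau_l\alpha=(36\kappa_l^2L_l)^{-1}$, which
Theorem~\ref{thm:linear} covers. Some lower bound on $\tau_l\alpha$ has to be understood
in that statement. Indeed, for a fixed exact projection, $\tau_0=1$ and a feasible
$u_0\ne u^\star$, we have $\E_1/\E_0\to1$ as $\alpha\to0$.
\end{remark}

\section{Conclusion}
The strong Lyapunov property of the IPPGD method follows from the usual descent
argument on the affine spaces $u+\ker(B)$ and from the identity \eqref{key} for the
constraint residual. The same two estimates handle the flow and the iteration, and
they allow the step size $\tau_k\alpha=1/L_k$ of ordinary gradient descent. We have not
addressed whether (H3) and (H4) can be weakened. They enter only in the bound for the
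vector $r$ in \eqref{key}.

\appendix
\section{The two repairs are necessary}\label{app}
In both examples $\bV=\mathbb R^2$, $\bQ=\mathbb R$, $B(v_1,v_2)=v_2$, $M_\star=I$,
$\tS_\star=S_\star=1$, $\delta^\star=0$ and $\ub=u^\star=0$. For $k\ge1$ we take
$\mM_k=\mM_\star$ and $\Theta_k=\delta_k=0$. The comparison
$(1+\Theta_0)^{-1}\tS_\star\ple\tS_0\ple(1+\Theta_0)\tS_\star$ required in \cite{GuoZou}
holds in both. Keeping $\mM_0$ on a short initial time interval turns each of them into
a counterexample for the flow.

\subsection{The exponent in $C^\star$}
For $s>0$ let $f(v)=s(\frac12v_1^2+\frac12v_2^2+v_2)$, $\alpha=1/s$ and $M_0=I$. Then
$\mu=L=G=s$. Take $\delta_0=\delta_{\max}=10^{-3}$ and
\[
\tS_0^{-1}=1-\delta_0,\quad \Theta_0=\theta_m=K_S=1,\quad
\lambda=\tfrac1{100},\quad \tau_k=\tfrac1{36},\quad u_0=(0,-\delta_0/2).
\]
Then $\eta=\lambda$, $p=3\delta_0$, and (H1)--(H4) hold with
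$K_\theta=\sqrt8/(\delta_0\sqrt s)$. With the printed constant
$\mu_\star^{1/2}G=s^{3/2}$ in place of $C^\star$, the product $pK_\theta C^\star$ equals
$3\sqrt8\,s$. So for small $s$ all the printed hypotheses of
\cite[Theorem 6.3]{GuoZou} hold. However, $d(u_0;\mM_0)=(0,-\delta_0)-u_0=u_0$, and
therefore $\E_1=(1+\tau_0)^2\E_0>\E_0$.

\subsection{The cap on the weight}
Let $f(v)=v_1^2+v_1v_2+v_2^2+v_2$, so that $\mu_\star=1$ and $L_\star=3$. Use exact
projections throughout, so that $\delta_{\max}=p=0$. Take $\sigma=1/6000$, $m=18000$ and
\[
\alpha=\tfrac13,\quad\lambda=10^{-3},\quad\tau_k=\tfrac1{324},\quad
M_0=mI,\quad\Theta_0=m-1,\quad u_0=(1,-\sigma).
\]
Choose $K_\theta$ so large that (H4) holds. Since $\kappa_k=3$ and $K_{1,k}<39$, all the
hypotheses of \cite[Theorem 6.3]{GuoZou} hold, with either definition of $C^\star$. The
uncapped function and the search direction are
\[
\E^\lambda(v)=2\sigma(v_1^2+v_1v_2+v_2^2)+\tfrac12v_2^2,\qquad
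d=d(u_0;\mM_0)=\big(-\tfrac\sigma9(2-\sigma),\ \sigma\big).
\]
Hence
\[
\langle\nabla\E^\lambda(u_0),d\rangle
=\sigma^2\big(1-4\sigma-\tfrac29(2-\sigma)^2\big)>\sigma^2\big(\tfrac19-4\sigma\big)>0,
\]
and $\E^\lambda(u_1)>\E^\lambda(u_0)$ by convexity. Here $\lambda m\bar\kappa=54$, so the
constant $1/16$ in \eqref{eta} cannot be replaced by $54$. In \cite{GuoZou} the dependence
on $m$ is lost in the proof of Lemma~5.3. There $\|(I-\tP_{\mM})(u-\ub)\|_M^2$ is replaced
by $2\Et(u)$, which is measured in the reference metric.

\end{document}
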